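# A Projected Gradient Method that Overcomes the Ill-Conditioning of Regular Augmented Lagrangian Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case cost of minimizing an augmented Lagrangian over a convex set by the Spectral Projected Gradient method (`SPG`) grows at least linearly with the penalty parameter $\rho$. We show that a change of steplengths removes this factor. We introduce a monotone method, `TPG`, whose iterations have the form of those of `SPG` and which needs no problem constants. Assume Lipschitz first derivatives, uniformly regular constraints and a bounded initial gap. Then `TPG` reduces the projected gradient to $\varepsilon$ with $O((\varepsilon^{-2}+\kappa^{2/3}\rho^{1/3}\varepsilon^{-4/3})\log\rho)$ evaluations and projections, where $\kappa$ is the Lipschitz constant of the constraint Jacobian. The objective and the penalized constraints may be nonconvex.

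For affine constraints, or for $\rho\le\varepsilon^{-2}$, the bound is $O(\varepsilon^{-2}\log\rho)$. We prove that this is optimal among methods that move in the span of the gradients of the augmented Lagrangian. We also prove that the cube root term is necessary for monotone gradient steps, and that searches along the projection arc which stay in the initial level set may need $\Omega(\rho^{1/3})$ iterations even for a penalized linear program. With `TPG` as inner solver, the safeguarded augmented Lagrangian method finds an $\varepsilon$-KKT point with $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations and projections, provided that the convex set is compact, feasible points are regular and the infeasibility measure has no infeasible stationary points.

**Key Words:** Augmented Lagrangian methods, projected gradients, penalty parameter, ill-conditioning, worst-case complexity, lower bounds.

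## 1 Introduction

Diniz-Ehrhardt, Gomes-Ruggiero, Martínez and Santos (Ref. 1) proposed an augmented Lagrangian algorithm, `ALSPG`, for the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ \ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are smooth and $\Omega$ is closed and convex. Each outer iteration approximately minimizes over $\Omega$ the function

$$F(x)=f(x)+\langle\lambda,h(x)\rangle+\frac\rho2\|h(x)\|^2. \tag{2}$$

The inner solver is the `SPG` method of Birgin, Martínez and Raydan (Ref. 2). With $P$ the Euclidean projection on $\Omega$, its iterations have the form

$$x^{k+1}=x^k+t_k\big(P(x^k-\sigma_k\nabla F(x^k))-x^k\big),\qquad \sigma_k>0,\quad t_k\in(0,1]. \tag{3}$$

The resulting algorithm stores a few vectors and solves no linear systems. The question behind (Ref. 1) was whether such simple iterations remain efficient when general constraints are penalized. The experiments gave a mixed answer: on problems from the `CUTE` collection, `ALSPG` used about 270 times as many evaluations as `LANCELOT`.

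A natural suspect is the penalty parameter. The Lipschitz constant of $\nabla F$ is of order $\rho$, so the usual bound for reducing the projected gradient to $\varepsilon$ is $O(\rho\varepsilon^{-2})$. In Section 5 we recall why `SPG` can be that slow. Under regularity conditions, $\rho$ may have to grow to order $1/\varepsilon$, and the total bounds obtained for penalty and augmented Lagrangian methods with first-order inner solvers are $O(\varepsilon^{-3})$ up to logarithms (Ref. 3, 4, 5). An accelerated prox-linear scheme needs $O(\varepsilon^{-2})$ evaluations and about $\varepsilon^{-5/2}$ projections and matrix-vector products (Ref. 6). For $\Omega=\mathbb R^n$, there are methods that take $O(\varepsilon^{-2})$ iterations, each of which minimizes a linearized augmented Lagrangian (Ref. 7, 8).

Here we keep the subproblem (2) and the iteration (3), and we ask what the penalty parameter must cost. We obtain the following answers.

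- Under the smoothness and regularity assumptions of Section 4, an explicit rule for $\sigma_k$ and $t_k$ replaces the factor $\rho$ by $\log\rho$ when $h$ is affine or $\rho\le\varepsilon^{-2}$. In general there is one more term, of order $\rho^{1/3}\varepsilon^{-4/3}\log\rho$ (Theorem 4.1).
- With this rule, the outer algorithm of (Ref. 1) has total cost $O(\varepsilon^{-2}\log(1/\varepsilon))$ on compact regular problems without infeasible stationary points, for arbitrary bounded multiplier estimates (Theorem 4.2).
- The factor $\log\rho$ is necessary for all methods that move in the span of the gradients of $F$. The term $\rho^{1/3}\varepsilon^{-4/3}$ is necessary for all monotone iterations (3) (Theorems 5.1 and 5.2).
- Both parameters in (3) are needed. If $t_k\equiv1$ and the iterates stay in the initial level set, no choice of $\sigma_k$ gives a logarithmic bound, even for affine $f$ and $h$ (Theorem 5.3).

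Our regularity assumption is a uniform version of the linear independence used in (Ref. 1). It is stronger than the error bounds assumed in (Ref. 3, 4).

Alternating short steps across a valley with long steps along it goes back to Gelfand and Tsetlin (Ref. 9). Luenberger (Ref. 10) used the two groups of eigenvalues of a penalty Hessian to obtain a local rate that does not deteriorate with $\rho$, by means of a Newton-type correction normal to the constraints. For unconstrained problems, gradient steps of different sizes give a logarithmic dependence on the separation between scales for bimodal spectra (Ref. 11) and for sums of non-interacting strongly convex functions (Ref. 12). They also give nearly linear local convergence along ravines (Ref. 13). These results do not cover (2) globally, where the valley bends and the active face of $\Omega$ changes. The new ingredient here is that iterations (3) with a large $\sigma_k$ and a small $t_k$ implicitly solve a tangent subproblem that includes the set $\Omega$.

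Sections 2 and 3 describe the inner and the outer algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains final remarks.

## 2 The TPG method

Write $\varphi=f+\langle\lambda,h\rangle$, so that $F=\varphi+\frac\rho2\|h\|^2$. Given $\rho\ge1$, $\varepsilon\in(0,1]$ and $x^0\in\Omega$, we look for $x\in\Omega$ such that

$$\|P(x-\nabla F(x))-x\|\le\varepsilon. \tag{4}$$

The Tangent Projected Gradient method uses a sufficient decrease parameter $\alpha\in(0,1/2]$. It starts with $x=x^0$ and $\sigma=1$.

**Algorithm `TPG`**

**Step 0.** *Start a block.* Set $N\leftarrow\lceil\sigma^{-2}\log(e\rho)\rceil$, $F_{ref}\leftarrow F(x)$ and $j\leftarrow0$.

**Step 1.** Compute $g=\nabla F(x)$. If (4) holds, stop.

**Step 2.** *Choose the kind of step.* If $\sigma\|g\|^2>1$, set $s=P(x-(\sigma/\rho)g)-x$ and go to Step 4 (*restoration step*). Otherwise, compute

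$$d=P(x-\sigma g)-x,\qquad s=d/\rho,\qquad y=\nabla F(x+s)-g.$$

If $\sigma^2\langle s,y\rangle>\langle s,s\rangle$, go to Step 4 (*alignment step*).

**Step 3.** *Long step.* Set $t\leftarrow1$. While $F(x+td)>F(x)+\alpha t\langle g,d\rangle$, replace $t$ by a number in $[0.1t,0.9t]$. Then set $x\leftarrow x+td$ and go to Step 0.

**Step 4.** *Short step.* If $F(x+s)>F(x)+\alpha\langle g,s\rangle$, set $\sigma\leftarrow\sigma/2$ and go to Step 0. Otherwise, set $x\leftarrow x+s$ and $j\leftarrow j+1$. If $j<N$, go to Step 1.

**Step 5.** If $F_{ref}-F(x)<\varepsilon^2$, set $\sigma\leftarrow\sigma/2$. Go to Step 0.

Every move has the form (3) and satisfies the Armijo condition. The pair $(\sigma_k,t_k)$ is $(\sigma/\rho,1)$ in a restoration step, $(\sigma,1/\rho)$ in an alignment step and $(\sigma,t)$ in a long step. The spectral quotient of `SPG` serves as a test: a long step is attempted only when the curvature along $d$ is moderate.

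To see what the short steps do, write $J=h'(x)$ and $\mu=\rho h(x)$, so that $g=\nabla\varphi(x)+J^T\mu$. Restoration steps bring $\mu$ down to moderate size. An alignment step hardly moves $x$, but it changes $\mu$ by approximately $Jd$. Successive alignment steps therefore imitate

$$d=P\big(x-\sigma(\nabla\varphi(x)+J^T\mu)\big)-x,\qquad \mu\leftarrow\mu+Jd.$$

This is Uzawa's dual iteration (Ref. 14) for

$$\text{Minimize}_d\ \langle\nabla\varphi(x),d\rangle+\frac{\|d\|^2}{2\sigma}\ \text{ subject to }\ Jd=0,\ \ x+d\in\Omega,$$

whose solution is the tangent direction of inexact restoration methods (Ref. 15). Once $Jd$ is small, a long step along $d$ stays in $\Omega$ and changes $h$ very little. The algorithm never forms $J$ or $\mu$.

## 3 The Augmented Lagrangian Algorithm

The outer iteration is that of (Ref. 1), with particular tolerances and a stopping test. Let $\varepsilon\in(0,1)$, $L>0$, $x^0\in\Omega$, $\rho_1\ge1$ and $\|\lambda^1\|\le L$. Put $\varepsilon_k=\max\{\varepsilon,10^{-k}\}$, and let $F_k$ be the function (2) with $\lambda=\lambda^k$ and $\rho=\rho_k$. The following steps are executed for $k=1,2,\dots$

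**Algorithm `ALTPG`**

**Step 1.** *Solve the subproblem.* Apply `TPG` to $F_k$, starting from $x^{k-1}$, with tolerance $\varepsilon_k$. Call the result $x^k$. If $\varepsilon_k=\varepsilon$ and $\|h(x^k)\|_\infty\le\varepsilon$, stop.

**Step 2.** *Estimate the multipliers.* Take any $\lambda^{k+1}$ with $\|\lambda^{k+1}\|\le L$.

**Step 3.** *Adjust the penalty parameter.* If $\|h(x^k)\|_\infty\le\max\{0.1\|h(x^{k-1})\|_\infty,\varepsilon_k\}$, set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=10\rho_k$.

At termination, $x=x^k$ is an *$\varepsilon$-KKT point*: with $\bar\lambda=\lambda^k+\rho_kh(x)$,

$$\|P(x-\nabla f(x)-h'(x)^T\bar\lambda)-x\|\le\varepsilon,\qquad \|h(x)\|_\infty\le\varepsilon.$$

The choice $\lambda^k\equiv0$ gives a pure quadratic penalty method.

## 4 Global Complexity of Algorithms TPG and ALTPG

An *operation* is an evaluation of $F$, an evaluation of $\nabla F$ or a projection on $\Omega$. The remaining work is $O(n)$ per operation.

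Let $S=\{x\in\Omega: F(x)\le F(x^0)\}$. Our assumptions involve constants $\Lambda\ge1$ and $\kappa\in[0,\Lambda]$.

**A1.** On $\Omega$, $F$ is bounded below, $\nabla\varphi$ is $\Lambda$-Lipschitz, $h'$ is $\kappa$-Lipschitz and $\|h'\|\le\Lambda$. On $S$, $\|\nabla\varphi\|\le\Lambda$ and $\|h\|\le\Lambda$.

**A2.** For all $x\in S$, $\ \|P(x-h'(x)^Th(x))-x\|\ge\|h(x)\|/\Lambda$.

**A3.** If $x\in S$, $\|h(x)\|\le1/\Lambda$, and the points $z$ and $z+h'(x)^Tu$ are within distance $1/\Lambda$ of $x$, then

$$\|P(z+h'(x)^Tu)-P(z)\|\ge\|u\|/\Lambda.$$

For $\Omega=\mathbb R^n$, both A2 and A3 hold if $\|h'(x)^Tu\|\ge\|u\|/\Lambda$ for all $u$ and all $x\in S$. In Theorem 4.2 we derive the three assumptions from classical hypotheses.

We use two standard properties of projections (see Ref. 16). First,

$$\langle P(z)-P(z'),z-z'\rangle\ge\|P(z)-P(z')\|^2. \tag{5}$$

Second, for $x\in\Omega$ and any vector $w$, the function $a\mapsto\|P(x-aw)-x\|$ is nondecreasing on $(0,\infty)$, and its quotient by $a$ is nonincreasing.

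**Theorem 4.1.** *Assume A1–A3, $\rho\ge1$ and $\varepsilon\in(0,1]$. Then* `TPG` *stops at a point $\bar x$ satisfying (4) after at most*

$$C\left(1+\frac{\Delta}{\varepsilon^{2}}+\frac{\Delta\,(\kappa^2\rho)^{1/3}}{\varepsilon^{4/3}}\right)\log(e\rho) \tag{6}$$

*operations, where $\Delta=F(x^0)-F(\bar x)$ and $C$ depends only on $\Lambda$ and $\alpha$.*

*Proof.* All iterates lie in $S$, and $\sigma\le1$ throughout. Let $x$ be an iterate at which (4) fails. Write $J=h'(x)$, $\mu=\rho h(x)$ and $d_a=P(x-ag)-x$. The properties of $P$ give

$$\langle g,d_a\rangle\le-\|d_a\|^2/a,\qquad a\varepsilon<\|d_a\|\le a\|g\|\qquad(0<a\le1). \tag{7}$$

*(a) Expansions.* For any $s$ with $x+s\in\Omega$, put $\delta=h(x+s)-h(x)$. Then $\|\delta\|\le\Lambda\|s\|$ and $\|\delta-Js\|\le\kappa\|s\|^2/2$. Since

$$F(x+s)-F(x)=\varphi(x+s)-\varphi(x)+\langle\mu,\delta\rangle+\tfrac\rho2\|\delta\|^2,$$

we have

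$$F(x+s)-F(x)-\langle g,s\rangle\le\tfrac\Lambda2(1+\|\mu\|)\|s\|^2+\tfrac\rho2\|\delta\|^2. \tag{8}$$

As $\|\mu\|\le\rho\Lambda$, the right-hand side is at most $\frac32\Lambda^2\rho\|s\|^2$. By (7),

$$F(x+td_a)\le F(x)+\tfrac12t\langle g,d_a\rangle\quad\text{if }\ t\in(0,1],\ \ ta\le\frac1{3\Lambda^2\rho}. \tag{9}$$

Suppose now that $\sigma\|g\|^2\le1$, and let $d,s,y$ be as in Step 2. By A2, $\|\mu\|\le\Lambda\|J^T\mu\|\le\Lambda(\|g\|+\Lambda)$. Hence

$$\|\mu\|\le2\Lambda^2\sigma^{-1/2},\qquad \rho\|s\|=\|d\|\le\sigma^{1/2}. \tag{10}$$

Put $v=Jd=\rho Js$ and $J_+=h'(x+s)$. Then

$$y-J^Tv=\nabla\varphi(x+s)-\nabla\varphi(x)+(J_+-J)^T(\mu+\rho\delta)+\rho J^T(\delta-Js).$$

The norm of this vector is at most $\Lambda(1+\|\mu\|)\|s\|+\frac32\Lambda^2\rho\|s\|^2$. So (10) gives

$$\|y-J^Tv\|\le5\Lambda^3\sigma^{-1/2}\|s\|,\qquad
\left|\frac{\langle s,y\rangle}{\langle s,s\rangle}-\frac{\rho\|v\|^2}{\|d\|^2}\right|\le5\Lambda^3\sigma^{-1/2}. \tag{11}$$

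*(b) Long steps give a large decrease.* At a long step, the test in Step 2 and (11) give $\rho\|v\|^2\le6\Lambda^3\sigma^{-2}\|d\|^2$. Apply (8) to the displacement $td$, for which $\frac\rho2\|\delta\|^2\le\rho t^2\|v\|^2+\frac14\rho\kappa^2t^4\|d\|^4$. Using (10), we obtain

$$F(x+td)-F(x)-t\langle g,d\rangle\le\frac{t\|d\|^2}{\sigma}\left(\frac{15\Lambda^3t}{2\sigma}+\frac{\sigma\rho\kappa^2t^3\|d\|^2}{4}\right).$$

The expression in parentheses is at most $1/2$ whenever

$$t\le\bar t:=\min\left\{\frac{\sigma}{30\Lambda^3},\ (\sigma\rho\kappa^2\|d\|^2)^{-1/3}\right\},$$

where the second entry is $+\infty$ if $\kappa=0$. By (7), every such $t$ passes the Armijo test. The accepted $t$ is therefore at least $\bar t/10$. Since $\|d\|>\sigma\varepsilon$, a long step decreases $F$ by at least

$$\frac\alpha{10}\min\left\{\frac{\sigma^2\varepsilon^2}{30\Lambda^3},\ \frac{\varepsilon^{4/3}}{(\kappa^2\rho)^{1/3}}\right\}. \tag{12}$$

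In parts (c), (d) and (e) we assume that

$$\sigma\le\sigma_*:=\frac1{200\Lambda^6},$$

and we show that $\sigma$ is not halved again. Both kinds of short step have the form $s=td_a$ with $ta=\sigma/\rho$. By (9), they are accepted in Step 4. With $r=\|d_a\|/a>\varepsilon$, they satisfy

$$\|s\|=\frac{\sigma r}{\rho},\qquad F(x+s)\le F(x)-\frac{\sigma r^2}{2\rho}. \tag{13}$$

*(c) Alignment steps contract $Jd$.* At an alignment step, (11) gives

$$\frac{\rho\|v\|^2}{\|d\|^2}\ge\sigma^{-2}-5\Lambda^3\sigma^{-1/2}\ge\frac1{2\sigma^2}.$$

Together with $\|v\|\le\Lambda\|d\|$, this implies

$$\|d\|\le\sigma\sqrt{2\rho}\,\|v\|,\qquad \frac1\rho\le2\Lambda^2\sigma^2,\qquad \|s\|\le2\Lambda\sigma^2\|v\|. \tag{14}$$

In particular, $\|h(x)\|=\|\mu\|/\rho\le4\Lambda^4\sigma^{3/2}\le1/\Lambda$, so A3 applies at $x$. Define

$$z=x-\sigma g,\qquad z'=z-\sigma J^Tv,\qquad p=P(z)-P(z').$$

Both $z$ and $z'$ are within distance $2\sigma^{1/2}\le1/\Lambda$ of $x$. Thus $\|p\|\ge\sigma\|v\|/\Lambda$ by A3, and $\sigma\langle v,Jp\rangle\ge\|p\|^2$ by (5). Therefore

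$$\|v-Jp\|^2\le\|v\|^2-\Big(\frac2\sigma-\Lambda^2\Big)\|p\|^2\le\Big(1-\frac\sigma{\Lambda^2}\Big)\|v\|^2. \tag{15}$$

Let $x_+=x+s$, $d_+=P(x_+-\sigma\nabla F(x_+))-x_+$ and $v_+=J_+d_+$. We have

$$x_+-\sigma\nabla F(x_+)=z'+s-\sigma(y-J^Tv),\qquad P(z')-x=d-p.$$

By (11), $\sigma\|y-J^Tv\|\le\|s\|$. Hence $\|d_+-(d-p)\|\le3\|s\|$. Also, $\|d-p\|\le\|z'-x\|\le1$. Consequently,

$$\|v_+-(v-Jp)\|\le\|J_+\|\,\|d_+-(d-p)\|+\|J_+-J\|\,\|d-p\|\le4\Lambda\|s\|\le8\Lambda^2\sigma^2\|v\|.$$

Since $8\Lambda^2\sigma^2\le\sigma/(4\Lambda^2)$, inequality (15) yields

$$\|v_+\|\le\Big(1-\frac\sigma{4\Lambda^2}\Big)\|v\|. \tag{16}$$

*(d) Short steps bring $\mu$ to a bounded set.* We first show that every short step satisfies

$$\|P(x-aJ^T\mu)-x\|\ge a\|\mu\|/\Lambda.$$

For a restoration step, $a\mu=\sigma h(x)$, and the inequality follows from A2 because $\sigma\le1$. For an alignment step, $a=\sigma$ and $\|\sigma J^T\mu\|\le\sigma(\|g\|+\Lambda)\le1/\Lambda$, so it follows from A3 with $z=x$.

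Since $P$ is nonexpansive and $\|\nabla\varphi(x)\|\le\Lambda$, we deduce that $r\ge\|\mu\|/\Lambda-\Lambda$. Thus

$$\|\mu\|^2\le2\Lambda^2(r^2+\Lambda^2). \tag{17}$$

Put $\mu_+=\rho h(x+s)$. Using $\|\mu\|^2=2\rho(F(x)-\varphi(x))$ and (13),

$$\|\mu_+\|^2-\|\mu\|^2\le-\sigma r^2+2\rho\Lambda\|s\|+\rho\Lambda\|s\|^2\le\sigma\Big(2\Lambda r-\frac{r^2}2\Big)\le\sigma\Big(4\Lambda^2-\frac{r^2}4\Big).$$

By (17),

$$\|\mu_+\|^2\le\Big(1-\frac\sigma{8\Lambda^2}\Big)\|\mu\|^2+5\sigma\Lambda^2. \tag{18}$$

*(e) Step 5 does not halve $\sigma$.* Suppose that a block consists of $N$ short steps, indexed by $j=0,\dots,N-1$, with total decrease less than $\varepsilon^2$. By (13), $r_j^2<2\rho\varepsilon^2/\sigma$ for all $j$. Then (17) gives $\|\mu_0\|^2\le6\Lambda^4\rho/\sigma$.

Let $j_1=\lceil8\Lambda^2\sigma^{-1}\log(\rho/\sigma)\rceil$. For $j_1\le j<N$, inequality (18) gives $\|\mu_j\|^2\le6\Lambda^4+40\Lambda^4$. So $\|g_j\|\le8\Lambda^3$ and $\sigma\|g_j\|^2\le1$. All these steps are therefore alignment steps, and by (14) they satisfy

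$$\frac{\varepsilon}{\sqrt{2\rho}}<\frac{r_j}{\sqrt{2\rho}}\le\|v_j\|\le\Lambda\sigma r_j<\Lambda\varepsilon\sqrt{2\rho\sigma}.$$

The ratio of the two extreme terms is $2\Lambda\rho\sqrt\sigma\le\rho$. Thus (16) implies

$$N-1-j_1\le4\Lambda^2\sigma^{-1}\log\rho,$$

which also holds trivially if $j_1\ge N$. Since $\log(1/\sigma)\le\sigma^{-1/2}$, we get

$$\sigma^2N\le2\sigma^2+8\Lambda^2\sigma^{1/2}+12\Lambda^2\sigma\log\rho<1+\log\rho.$$

This contradicts the definition of $N$.

*(f) Counting.* We have shown that $\sigma>\sigma_*/2$ throughout the run. Every block except the last one halves $\sigma$, or decreases $F$ by at least $\varepsilon^2$, or decreases $F$ by at least (12). Since $F$ is bounded below, the algorithm stops, and the number of blocks is at most a constant times the expression in large parentheses in (6).

A block contains at most $N$ short steps and at most one line search. By (9), the line search ends at the latest when $t\le1/(3\Lambda^2\rho)$. So each block costs $O(\log(e\rho))$ operations, and (6) follows. $\square$

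If $h$ is affine or $\rho\le\varepsilon^{-2}$, the bound (6) is $O((1+\Delta\varepsilon^{-2})\log(e\rho))$. Its constant does not involve $n$ or $m$.

The proof treats each block separately. Hence one may spend $O(N)$ further operations on ordinary `SPG` iterations before each block, and start the block from the best point found, without changing the order of the bound.

We turn to the outer algorithm. As in (Ref. 1), let $\Omega=\{x: c_i(x)\le0,\ i=1,\dots,p\}$ with $c_i$ convex. A feasible point is *regular* if the gradients of the components of $h$ and of the active $c_i$ are linearly independent. The two theorems of (Ref. 1) say that limit points are stationary for the infeasibility, and that regular feasible limit points are KKT points. The next result gives a rate when infeasible stationary points and irregular feasible points are absent.

**Theorem 4.2.** *Assume that $\Omega$ is compact and that $f$, $h$ and the $c_i$ have locally Lipschitz first derivatives. Suppose that every feasible point of (1) is regular, and that every stationary point of $\|h\|^2$ on $\Omega$ is feasible. Then there are $C,\bar\varepsilon>0$, independent of the choices made in Step 2, such that for $\varepsilon\le\bar\varepsilon$ Algorithm* `ALTPG` *stops at an $\varepsilon$-KKT point after at most $C\varepsilon^{-2}\log(1/\varepsilon)$ operations in total.*

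*Proof.* We first show that A1–A3 hold with $\Omega$ in place of $S$, with one $\Lambda$ for all $\rho\ge1$ and $\|\lambda\|\le L$. Each assumption remains true when $\Lambda$ increases. A1 follows from compactness.

Suppose that A3 fails for every $\Lambda$. Then there are points $x_j\in\Omega$, $z_j$ and $z_j'=z_j+h'(x_j)^Tu_j$, all converging to a feasible point $x^*$, such that $w_j=P(z_j)$ and $w_j'=P(z_j')$ satisfy $\|w_j'-w_j\|<\|u_j\|/j$.

Let $I$ be the active set at $x^*$. For large $j$, the constraints active at $w_j$ or $w_j'$ belong to $I$, and their gradients are linearly independent. The optimality conditions of the projections read

$$z_j-w_j=\sum_{i\in I}\beta_{ji}\nabla c_i(w_j),\qquad z_j'-w_j'=\sum_{i\in I}\beta_{ji}'\nabla c_i(w_j'),$$

and the coefficients tend to zero. Subtracting,

$$h'(x_j)^Tu_j-\sum_{i\in I}(\beta'_{ji}-\beta_{ji})\nabla c_i(w_j)=w_j'-w_j+\sum_{i\in I}\beta'_{ji}\big(\nabla c_i(w_j')-\nabla c_i(w_j)\big).$$

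For large $j$, the right-hand side has norm at most $2\|w_j'-w_j\|$. By the regularity of $x^*$, the left-hand side has norm at least $\gamma\|u_j\|$ for a fixed $\gamma>0$. This is a contradiction.

So A1 and A3 hold with some $\Lambda_0$. If $\|h(x)\|\le\Lambda_0^{-2}$, then A2 follows from A3 with $z=x$ and $u=-h(x)$. On the compact part of $\Omega$ where $\|h\|\ge\Lambda_0^{-2}$, the left-hand side of A2 is continuous and positive. Thus A2 holds after enlarging $\Lambda$.

Next we show that (4) with a tolerance smaller than $1/(2\Lambda^3)$ implies $\|\mu\|<2\Lambda^2$, where $\mu=\rho h(x)$. Suppose that $\|\mu\|\ge2\Lambda^2$. For all $a\in(0,1]$,

$$\|P(x-ah'(x)^T\mu)-x\|\le\|P(x-a\nabla F(x))-x\|+a\Lambda<\frac1{2\Lambda^3}+\frac{a\|\mu\|}{2\Lambda}.$$

Taking $a=1/\rho$ and using A2, we get $\|h(x)\|<\Lambda^{-2}$. Taking then $a=1/(\Lambda^2\|\mu\|)$ and using A3, we get $\Lambda^{-3}<\Lambda^{-3}$, which is absurd.

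Fix $\bar\varepsilon<1/(2\Lambda^3)$. The bound just proved applies to all outer iterations after a fixed number of them, and during those first iterations $\rho_k$ is bounded. Hence there is $B$, independent of $\varepsilon$, such that

$$\rho_k\|h(x^k)\|\le B\quad\text{for all }k\ge1. \tag{19}$$

Write $H_k=\|h(x^k)\|_\infty$. The penalty parameter increases only if $H_k>\varepsilon$. By (19), $\rho_k=O(1/\varepsilon)$ for all $k$, and there are $O(\log(1/\varepsilon))$ increases. Once $\varepsilon_k=\varepsilon$, every nonfinal iteration has $\varepsilon<H_k\le\Lambda$, and it either increases the penalty parameter or satisfies $H_k\le0.1H_{k-1}$. So the algorithm stops after $K=O(\log^2(1/\varepsilon))$ outer iterations.

Let $\chi_k=1$ if the penalty parameter increases at iteration $k$, and $\chi_k=0$ otherwise. For $k<K$,

$$H_k\le0.1H_{k-1}+10^{-k}+\chi_kB/\rho_k.$$

Since $\sum\chi_k/\rho_k\le10/9$, it follows that $\sum_{k<K}H_k=O(1)$. Moreover, by (19),

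$$F_{k+1}(x^k)-F_k(x^k)\le(2L+5B)\sqrt m\,H_k.$$

The functions $F_k$ have a common lower bound on $\Omega$. Therefore the decreases $\Delta_k=F_k(x^{k-1})-F_k(x^k)$ satisfy

$$\sum_{k=1}^K\Delta_k=F_1(x^0)-F_K(x^K)+\sum_{k=1}^{K-1}\big(F_{k+1}(x^k)-F_k(x^k)\big)=O(1).$$

We now add the bounds (6), using $\varepsilon_k\ge\varepsilon$ and $\rho_k=O(1/\varepsilon)$. The total number of operations is

$$O\big((K+\varepsilon^{-2}+\varepsilon^{-5/3})\log(1/\varepsilon)\big)=O\big(\varepsilon^{-2}\log(1/\varepsilon)\big).\qquad\square$$

## 5 Worst-Case Examples

In this section $\rho\ge200$ and $0<\varepsilon\le1/100$, and $c$ denotes a positive absolute constant. We call a subproblem *admissible* if A1–A3 hold with $\Lambda=36$ and $F(x^0)-\inf_\Omega F\le1$. Its dimension may depend on $\rho$ and $\varepsilon$. Theorem 4.1 applies to all admissible subproblems with the same constant.

We begin with `SPG` itself, adapting the known balanced orbit of the Barzilai–Borwein method (see Ref. 17). Let $\Omega=\mathbb R^2$, $h(u,w)=w$ and $U=1/(2\varepsilon)$. Let $\varphi$ depend only on $u$, with $\varphi'(u)=-\varepsilon$ for $u\le U$ and $\varphi'(u)=\min\{u-U-\varepsilon,0\}$ for $u\ge U$. Start from $(0,\varepsilon/\rho)$ with $\sigma_0=2/\rho$, and suppose that $\alpha\le1/2$ and that the safeguards allow this steplength.

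While $u\le U$, the gradient is $(-\varepsilon,\pm\varepsilon)$, the trial step is accepted and the next spectral steplength is again $2/\rho$. Each iteration increases $u$ by $2\varepsilon/\rho$. So `SPG` needs at least $\rho/(4\varepsilon^2)$ iterations on this admissible subproblem.

### 5.1 The logarithm is necessary

For $\Omega=\mathbb R^n$, a *span method* is one whose evaluation points and output lie in $x^0$ plus the span of the gradients of $F$ already computed. This class contains `SPG`, `TPG`, nonlinear conjugate gradients and the usual accelerated methods. A logarithmic loss is known for convex problems with separated scales (Ref. 12). To multiply it by $\varepsilon^{-2}$, we stretch each link of a chain function of the type introduced by Carmon, Duchi, Hinder and Sidford (Ref. 18).

**Theorem 5.1.** *There is an admissible subproblem, with $\Omega=\mathbb R^n$ and $h$ linear, on which every span method needs at least $c\,\varepsilon^{-2}\log\rho$ gradient evaluations to satisfy (4).*

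*Proof.* Let $\ell\ge1$ be the integer with $3\le\rho4^{-\ell}<12$. For $\xi=(\xi_{-\ell},\dots,\xi_\ell)$, define vectors $E\xi$ and $b$ in $\mathbb R^{2\ell}$ by

$$(E\xi)_i^\pm=\xi_{\pm i}-\tfrac12\xi_{\pm(i+1)},\qquad b_i^\pm=\pm2^{-i},\qquad i=0,\dots,\ell-1.$$

Then $\|E\|\le2$ and $2\le\|b\|^2\le8/3$. By telescoping, $\langle b,E\xi\rangle=2^{-\ell}(\xi_{-\ell}-\xi_\ell)$. If the columns of $Q$ form an orthonormal basis of $b^\perp$, then

$$\rho\|E\xi\|^2=\rho\|Q^TE\xi\|^2+\beta(\xi_\ell-\xi_{-\ell})^2,\qquad\beta:=\frac{\rho4^{-\ell}}{\|b\|^2}\in[1,6]. \tag{20}$$

Let $Du$ consist of the entries of $E^Tu$ other than the two end entries. They are $u_0^++u_0^-$ and $u_i^\pm-\frac12u_{i-1}^\pm$ for $1\le i<\ell$. In particular, $Db=0$. Given $u\perp b$, subtract a multiple of $b$ to obtain $\tilde u$ with $\tilde u_0^+=\tilde u_0^-$. With $Z$ the shift matrix,

$$\|Du\|^2=\|D\tilde u\|^2\ge\sum_\pm\|(I-\tfrac12Z)\tilde u^\pm\|^2\ge\tfrac14\|\tilde u\|^2\ge\tfrac14\|u\|^2. \tag{21}$$

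Let $T=\lfloor\varepsilon^{-2}/6000\rfloor\ge1$ and $x=(x_0,\dots,x_{2\ell T})$. Call $a_j=x_{2\ell j}$, $j=0,\dots,T$, the *nodes*, and put $a_{-1}=1$. Let $\xi^{(j)}$ be the segment of $x$ from $a_{j-1}$ to $a_j$, for $j=1,\dots,T$. Define

$$h(x)=\big(Q^TE\xi^{(j)}\big)_{j=1}^T,\qquad \varphi(x)=\sum_{j=0}^T\Big(\frac\beta2(a_j-a_{j-1})^2+\psi(a_j)\Big).$$

Here $\psi=0$ on $[2,\infty)$, $\psi'(a)=-12(2-a)$ on $[1,2]$, and $\psi'(a)=-12|a|$ for $a\le1$.

We have $\varphi\ge0$ and $\varphi(0)\le27T$. Moreover, $\nabla\varphi$ is 36-Lipschitz, and $J=h'$ has norm at most 3. By (21), for every $\mu$ the part of $J^T\mu$ outside the nodes has norm at least $\|\mu\|/2$. Since $\varphi$ depends only on the nodes, the identity $\nabla F=\nabla\varphi+J^T\mu$, with $\mu=\rho h$, gives

$$\|\nabla\varphi(x)\|\le\|\nabla F(x)\|+3\|\mu\|\le7\|\nabla F(x)\|. \tag{22}$$

We claim that $\|\nabla\varphi(x)\|>1/2$ whenever $a_T=0$. Suppose not. For $j<T$,

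$$\partial\varphi/\partial a_j=\beta(2a_j-a_{j-1}-a_{j+1})+\psi'(a_j).$$

If the smallest node $a_j$ is negative, this derivative is at most $-12|a_j|$. So all nodes are at least $-1/24$. Now let $j$ be the first index with $a_j<1$. If $j<T$, the derivative is at most $-\beta(1-1/24)$, because $2\beta\le12$. If $j=T$, it equals $-\beta a_{T-1}\le-1$. Both cases are contradictory, which proves the claim. By (22), $\|\nabla F(x)\|>1/14$ whenever $a_T=0$.

On the other hand, (20) shows that

$$F(x)=\frac\beta2(a_0-1)^2+\sum_{j=0}^T\psi(a_j)+\frac\rho2\sum_{j=1}^T\|E\xi^{(j)}\|^2.$$

In this expression only neighboring coordinates are coupled, and $\psi'(0)=0$. Thus, if $x_i=0$ for all $i\ge k$, then $\partial F/\partial x_i=0$ for all $i\ge k+1$. Starting from $x^0=0$, a span method needs more than $2\ell T$ gradients to produce a point with $a_T\ne0$.

Finally, put $\theta=14\varepsilon$ and replace $\varphi(x)$ by $\theta^2\varphi(x/\theta)$. This replaces $F(x)$ by $\theta^2F(x/\theta)$. Now (4) fails whenever $a_T=0$, and $F(0)\le27\theta^2T\le1$. Since $\varphi\ge0$, on $S$ we have $\|\nabla\varphi\|^2\le72\varphi\le72$ and $\|h\|^2\le2/\rho$. So the subproblem is admissible, and $2\ell T\ge c\,\varepsilon^{-2}\log\rho$. $\square$

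### 5.2 The cube root is necessary for monotone gradient steps

In the next two theorems the steplengths may be chosen with complete knowledge of the problem.

**Theorem 5.2.** *There is an admissible subproblem, with $\Omega=\mathbb R^n$ and $\kappa=1$, on which every sequence (3) with nonincreasing values of $F$ needs at least $c\,\rho^{1/3}\varepsilon^{-4/3}$ iterations to satisfy (4).*

*Proof.* Put

$$\delta=(192\varepsilon/\rho)^{1/3}\le1,\qquad m=\Big\lfloor\frac1{4\varepsilon\delta}\Big\rfloor\ge\frac1{8\varepsilon\delta},\qquad U=m\delta.$$

For $i=1,\dots,m$, let $I_i=((i-1)\delta,i\delta)$. Let $q_i$ be the $C^1$ function that vanishes to the left of $I_i$, has second derivative $1$ on the first half of $I_i$ and $-1$ on the second half, and equals $\delta^2/4$ to the right of $I_i$. For $q=(q_1,\dots,q_m)$, the derivative $q'$ is 1-Lipschitz and $\|q'\|_1\le\delta/2$.

For $x=(u,w)\in\mathbb R\times\mathbb R^m$, let $h(x)=w-q(u)$. Let $\varphi$ depend only on $u$, with $\varphi'(u)=-2\varepsilon$ for $u\le U$ and $\varphi'(u)=\min\{u-U-2\varepsilon,0\}$ for $u\ge U$. Take $x^0=0$. The initial gap is $2\varepsilon U+2\varepsilon^2\le1$. Hence $\|h\|\le\sqrt{2/\rho}\le1/10$ on $S$, and the subproblem is admissible.

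We have $\nabla F=(\varphi'(u)-\langle q'(u),\rho h\rangle,\ \rho h)$. If $u\le U$, then either $\rho\|h\|>\varepsilon$ or the first entry has modulus at least $3\varepsilon/2$. So (4) requires $u>U$. Let $K$ be the first index with $u^K>U$; if there is none, we are done. For $k<K$, put

$$D_k=\min\{u^{k+1},U\}-u^k,\qquad R_k=\rho t_k\sigma_k.$$

Then $\sum_{k<K} D_k=U$.

Say that step $k$ *jumps* $I_i$ if $u^0,\dots,u^k\le(i-1)\delta$ and $u^{k+1}\ge i\delta$. In that case $w_i$ has remained zero, so $h_i(x^k)=0$ and $\frac\rho2h_i(x^{k+1})^2=\rho\delta^4/32=6\varepsilon\delta$. Let $\nu_k$ be the number of intervals jumped by step $k$. Every $I_i$ is jumped or contains one of $u^0,\dots,u^{K-1}$. Thus

$$m\le K+\sum_{k<K}\nu_k. \tag{23}$$

If $R_k\le5$, then $|u^{k+1}-u^k|\le10\varepsilon/\rho+\frac52\delta\|h(x^k)\|\le\delta$. So $\nu_k\le1$ and $|D_k|\le\delta$.

Suppose that $R_k>5$, and put $\eta=q(u^{k+1})-q(u^k)$. Then $h(x^{k+1})=(1-R_k)h(x^k)-\eta$. Minimizing over the value of $h_i(x^k)$ gives

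$$h_i(x^{k+1})^2-h_i(x^k)^2\ge-\frac{\eta_i^2}{(R_k-1)^2-1}\ge-\frac{\eta_i^2}{15}.$$

Moreover, $\frac\rho2\|\eta\|^2\le\frac\rho2\|\eta\|_\infty\|\eta\|_1\le\rho\delta^3|D_k|/16=12\varepsilon|D_k|$. Since $F$ does not increase,

$$0\ge\varphi(u^{k+1})-\varphi(u^k)+6\varepsilon\delta\nu_k-\varepsilon|D_k|.$$

For $k<K-1$, the difference of the values of $\varphi$ is $-2\varepsilon D_k$. This forces $D_k\ge0$ and $6\delta\nu_k\le3D_k$. For $k=K-1$, we have $D_k\ge0$ and the difference is at least $-2\varepsilon D_k-2\varepsilon^2$, so $6\delta\nu_k\le3D_k+2\varepsilon$.

The sum of $D_k$ over the steps with $R_k>5$ is at most $U+K\delta$. Hence (23) gives

$$m\le2K+\frac{m+K}2+\frac\varepsilon{3\delta}.$$

As $\varepsilon/(3\delta)\le m/4$, we conclude that $K\ge m/10\ge c\,\rho^{1/3}\varepsilon^{-4/3}$. $\square$

### 5.3 Searches along the projection arc

Two versions of `SPG` were introduced in (Ref. 2). `SPG2`, the one adopted in (Ref. 1), backtracks on $t_k$. `SPG1` keeps $t_k=1$ and backtracks on $\sigma_k$. In both, the nonmonotone test keeps the iterates in $S$, whatever its memory. The next theorem, together with Theorem 4.1, separates the two forms of iteration exponentially.

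**Theorem 5.3.** *There is an admissible subproblem, with $\varphi$ and $h$ linear and $\Omega$ defined by nonnegativity constraints, on which every sequence $x^{k+1}=P(x^k-\sigma_k\nabla F(x^k))$, $\sigma_k>0$, that stays in $S$ needs at least $c\rho^{1/3}$ iterations to reduce the left-hand side of (4) to $1/2$.* `TPG` *does so in $O(\log\rho)$ operations.*

*Proof.* Let $m=\lfloor\rho^{1/3}/5\rfloor\ge1$, $b=m^{-1/2}$ and $T_i=i/(4m)$ for $i=1,\dots,m$. For $x=(u,w)\in\mathbb R^m\times\mathbb R^m$, take

$$\Omega=\{u\ge0\},\qquad h(x)=u-w,\qquad\varphi(x)=b\sum_{i=1}^m(u_i+w_i),\qquad u_i^0=w_i^0=bT_i.$$

Then $F(x^0)\le1/2$, and on $\Omega$,

$$F=\sum_{i=1}^m\Big(2bu_i-bh_i+\frac\rho2h_i^2\Big)\ge\frac\rho4\|h\|^2-\frac1\rho.$$

So the initial gap is at most 1, and $\|h\|^2\le4/\rho$ on $S$. Assumptions A2 and A3 hold because $P$ leaves $w$ unchanged. Thus the subproblem is admissible with $\kappa=0$, and Theorem 4.1 gives the claim about `TPG`.

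Let $A_k=\sigma_0+\dots+\sigma_{k-1}$. By induction, $u_i^k=w_i^k=b(T_i-A_k)$ whenever $T_i\ge A_k$. If $A_k\le T_i<A_{k+1}$, the projection stops $u_i$ at zero, and $h_i(x^{k+1})=b(A_{k+1}-T_i)$.

If $[A_k,A_{k+1})$ contained two of the numbers $T_i$, we would have $\|h(x^{k+1})\|^2\ge1/(16m^3)>4/\rho$, so that $x^{k+1}\notin S$. Hence at least $m-k$ indices satisfy $T_i\ge A_k$. For each of them, the $w_i$ entry of $P(x^k-\nabla F(x^k))-x^k$ is $-b$. The norm of this vector therefore exceeds $1/2$ for all $k<3m/4$. $\square$

## 6 Final Remarks

We have studied how the cost of an augmented Lagrangian subproblem depends on the penalty parameter, under A1–A3 and with a bounded initial gap. For affine constraints, or for $\rho\le\varepsilon^{-2}$, projected gradient steps attain $O(\varepsilon^{-2}\log\rho)$, and no span method does better in the worst case. For curved constraints and larger $\rho$, the bound of `TPG` is optimal among monotone iterations (3), up to the factor $\log\rho$. The outer algorithm only needs $\rho=O(1/\varepsilon)$. So, under the hypotheses of Theorem 4.2, its total cost is within one logarithm of the $O(\varepsilon^{-2})$ bound for problems with simple constraints only.

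These are worst-case results. The constants in the proofs are large, and we report no numerical experiments. It would be useful to test the combination with spectral iterations described after Theorem 4.1 on the problems where `ALSPG` reached its evaluation limit. We have not treated subproblems where A3 fails, nor the possible removal of the cube root term by nonmonotone steps.
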